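# Approximation Analysis of Convolutional Neural Networks by Thresholding and Binomial Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bao, Li, Shen, Tai, Wu and Xiang state that a convolutional neural network $g\circ T$ inherits the universal approximation property of its fully connected part $g$ on approximately sparse classes, even when $T$ has small filters and reduces the dimension. They also bound its sample complexity. We give a short proof of this theorem. One layer thresholds the signal, the other layers repeat the filter $(1,2t,t^2)$, and a Vandermonde determinant shows that the classes stay apart. The proof needs no restricted isometries and no factorization of filters. It allows a smaller gap between the classes, uses only $4s$ features for sparsity $s$, and avoids an invalid step in the original argument.

## 1 Introduction

A convolutional neural network (CNN) classifies a signal in two stages. Convolution layers $T$ extract features, and a fully connected layer $g$ turns them into a label. The universal approximation property (UAP) of $g$ is of no use once $T$ has merged signals from different classes. The problem is therefore to keep the classes apart with small filters and few features.

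The main theorem of Bao et al. [1, Theorems 2, 4, 7 and 8] says that this is possible for signals that are approximately sparse in a convolutional tight frame, and deduces the UAP and a bound on the classification accuracy. Their argument takes a random matrix with the restricted isometry property (RIP) and factors each row into short filters by the fundamental theorem of algebra. It then carries positive and negative parts through every layer. The sample error is controlled by a ratio form of Bernstein's inequality. Our numbering and comments refer to the preprint version of [1].

The goal of this paper is a simpler proof. Instead of choosing a matrix and factoring it, we choose a filter and repeat it. A bias in the first layer makes the signal exactly sparse and nonnegative. Repeating the filter $(1,2t,t^2)$ then evaluates at $t$ a polynomial with few terms, and a few values determine such a polynomial. All later weights are nonnegative, so no signs have to be tracked. For the sample error, Markov's inequality suffices. The only approximation theorem we quote is the classical UAP of $g$, which is the property to be inherited.

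We now turn to related work. Zhou [14] also obtains universality by factoring filters, and He, Li and Xu [8] decompose large kernels using many channels. Wang and Wu [13] give a short universality proof by copying the whole input into the channels. This takes on the order of $n$ channels for inputs in $\mathbb R^n$, so it does not give the narrow layers of [1]. Li, Feng and Zhou [10] realize arbitrary linear features with strided filters. However, a small number of linear features cannot separate the classes considered here (Remark 4).

The ingredients of our proof are classical. Soft thresholding and the sum in (2) below are familiar from Donoho and Johnstone [6]. Papyan, Romano and Elad [12] interpret biased ReLU layers as soft thresholding; see also [11]. Vandermonde measurements of sparse vectors go back to Prony's method [7, Section 2.2], and a related deterministic sketch is fed to a shallow network in [5, Section 7]. The sampling argument is Chernoff's method [2] on a finite cover, as in learning theory [4]. Our contribution is to join thresholding to Vandermonde measurements through binomial filters.

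Section 2 contains the analysis and Section 3 concludes. The sampling estimate is proved in the appendix.

## 2 Approximation Analysis

### 2.1 Notations and definitions

Entries of vectors and arrays are indexed from $0$. The columns $U_j$ of an array $U$ are its *channels*. A vector or array is *$s$-sparse* if it has at most $s$ nonzero entries. We write $\|\cdot\|$ for the Euclidean norm and $\sigma(u)=\max(u,0)$ for the ReLU, applied entrywise.

**Definition 1.** The valid convolution of $u\in\mathbb R^l$ with a filter $v\in\mathbb R^r$ is
$$(u*v)_i=\sum_{a=0}^{r-1}v_a u_{i+a},\qquad 0\le i\le l-r.$$
A *convolution layer* maps $U$ to an array in which each channel has the form $\sigma(\sum_j U_j*v^j+b)$, with its own filters $v^j$ and bias $b\in\mathbb R$. A *feature map* $T$ is a composition of such layers. As in [1], the first layer may use cyclic convolutions with a stride.

### 2.2 Problem formulation

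The following is assumed throughout.

**Assumption 1.** The classes $\Omega_0,\Omega_1\subset\mathbb R^n$ are nonempty compact sets at distance $d_0>0$. The samples $x_1,\dots,x_N$ are drawn independently from a probability measure $\mu$ on $\Omega=\Omega_0\cup\Omega_1$.

The oracle $f^*$ equals $i$ on $\Omega_i$. Fix a continuous nonpolynomial activation $\rho$, such as $\sigma$ or a sigmoid. Let $\mathcal G^K$ consist of the functions
$$g(u)=\sum_{i=1}^K c_i\,\rho(w_i^\top u+b_i).$$
For a fixed architecture of $T$, let $\mathcal H^{K,B}$ be the set of networks $g\circ T$ with $g\in\mathcal G^K$ and all parameters in $[-B,B]$. It is a continuous image of a cube, hence compact in $C(\Omega)$.

The learned classifier $h^*$ is any minimizer of $\frac1N\sum_i(h(x_i)-f^*(x_i))^2$ over $\mathcal H^{K,B}$. Real outputs are rounded to labels, so we measure accuracy by
$$\mathcal A(h)=\mu\{x:\ |h(x)-f^*(x)|<1/2\}.$$

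### 2.3 Overview of the analysis

We first reduce everything to the following condition from [1].

**Condition 1.** The map $T$ is *stable*, meaning Lipschitz, and *separable*, meaning that $T(\Omega_0)$ and $T(\Omega_1)$ are at a distance $\ell>0$.

Every feature map is Lipschitz, being composed of affine maps and ReLUs. By compactness, Condition 1 thus holds as soon as $T(\Omega_0)\cap T(\Omega_1)=\emptyset$.

**Bias estimation.** This step is the same as in [1] and uses the classical UAP.

**Theorem 1** ([9]). *For every compact $X\subset\mathbb R^q$, the set $\bigcup_K\mathcal G^K$ is uniformly dense in $C(X)$.*

**Theorem 2.** *If $T$ satisfies Condition 1, then for every $\epsilon>0$ there are $K$ and $g\in\mathcal G^K$ with $\|g\circ T-f^*\|_\infty\le\epsilon$.*

*Proof.* The function equal to $i$ on $T(\Omega_i)$ is continuous on the compact set $T(\Omega)$. Apply Theorem 1 to it. □

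**Variance estimation.** Put $\varphi(u)=\min(1,4u^2)$ and
$$\mathcal E(h)=\int_\Omega\varphi(h-f^*)\,d\mu,\qquad \mathcal E_N(h)=\frac1N\sum_{i=1}^N\varphi\big(h(x_i)-f^*(x_i)\big).$$
Then $1-\mathcal A(h)\le\mathcal E(h)$. Let $\mathcal N_{\mathcal H}(\eta)$ be the least number of balls of radius $\eta$ in $C(\Omega)$ that cover $\mathcal H$.

**Theorem 3.** *Let $\mathcal H\subset C(\Omega)$ be compact and $\epsilon>0$. Outside an event of probability at most $\mathcal N_{\mathcal H}(\epsilon/32)e^{-N\epsilon/16}$, every $h\in\mathcal H$ with $\mathcal E_N(h)\le\epsilon/4$ satisfies $\mathcal E(h)\le\epsilon$.*

See Appendix A for the proof.

**Classification accuracy.** The two estimates combine as follows.

**Theorem 4.** *Suppose the architecture admits a map $T$ satisfying Condition 1. For every $\epsilon>0$ there are $K$ and $B$ such that, with probability at least*
$$1-\mathcal N_{\mathcal H^{K,B}}(\epsilon/32)\,e^{-N\epsilon/16},\tag{1}$$
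*every minimizer $h^*$ satisfies $\mathcal E(h^*)\le\epsilon$, and hence $\mathcal A(h^*)\ge1-\epsilon$.*

*Proof.* By Theorem 2, some $\mathcal H^{K,B}$ contains a network uniformly within $\sqrt\epsilon/4$ of $f^*$. The empirical squared error of $h^*$ is then at most $\epsilon/16$, so $\mathcal E_N(h^*)\le\epsilon/4$. Apply Theorem 3. □

**Remark 1.** The bound in [1, Theorem 4] is $1-\mathcal N(\epsilon/(32M))e^{-3N\epsilon/256}$, where $M$ bounds the networks and may be taken at least $1$. The bound (1) is at least as large. In [1] the misclassified set is written $\{h\ne f^*\}$ without mention of rounding, while the proof estimates the mean squared error and treats the squared loss as bounded by $1$. In that situation the mean squared error is at most $\mathcal E(h)$, so Theorem 4 gives this conclusion too.

### 2.4 The separable property

It remains to construct $T$.

#### 2.4.1 Case I: without dimension reduction

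The layer $x\mapsto[\sigma(x),\sigma(-x)]$ is injective because $\sigma(x)-\sigma(-x)=x$. It therefore satisfies Condition 1. Adding zero channels gives [1, Theorem 5].

#### 2.4.2 Case II: with dimension reduction

Let $W:\mathbb R^n\to\mathbb R^m$ concatenate $J$ strided cyclic convolutions, and suppose $W^\top W=I$.

**Definition 2** ([1]). Let $1\le s\le m$ and $\beta\ge0$. The set $\Omega$ is *$s$-approximately sparse with error $\beta$* if, for each $x\in\Omega$, the vector $Wx$ lies within distance $\beta$ of an $s$-sparse vector.

During the construction we follow [1] in regarding $Wx$ as one channel and padding it with zeros, if necessary, so that $m=2k+1\ge3$. The first layer is
$$\mathbf G(x)=[\sigma(Wx-\tau),\ \sigma(-Wx-\tau)]\in\mathbb R^{m\times2},\qquad \tau=\beta/\sqrt s .$$

**Lemma 1.** *Let $\Omega$ be as in Definition 2 and $x,y\in\Omega$. Then $\mathbf G(x)$ is $2s$-sparse, and $\mathbf G(x)=\mathbf G(y)$ implies $\|x-y\|\le2\sqrt2\,\beta$.*

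*Proof.* Outside some $s$ coordinates, the vector $z=Wx$ has norm at most $\beta$. Hence
$$\sum_i\min(|z_i|,\tau)^2\le s\tau^2+\beta^2=2s\tau^2=2\beta^2.\tag{2}$$
Row $i$ of $\mathbf G(x)$ has one nonzero entry if $|z_i|>\tau$, and none otherwise. If $\beta>0$, then (2) allows at most $2s$ such rows. If $\beta=0$, then $z$ itself is $s$-sparse.

The difference $\mathbf G(x)_0-\mathbf G(x)_1$ of the two channels deviates from $z$ by $\min(|z_i|,\tau)$ in coordinate $i$. By (2), it lies within $\sqrt2\beta$ of $Wx$. Thus $\mathbf G(x)=\mathbf G(y)$ gives $\|x-y\|=\|Wx-Wy\|\le2\sqrt2\beta$. □

The remaining layers evaluate a polynomial. For $U\in\mathbb R^{m\times2}$, put
$$P_U(t)=\sum_{j=0}^{1}\sum_{i=0}^{2k}\binom{2k}{i}U_{ij}\,t^{\,i+mj}.\tag{3}$$
This is linear in $U$. The exponents are distinct, so $P_U$ has exactly as many terms as $U$ has nonzero entries.

**Lemma 2.** *For each $t>0$, there are $k$ convolution layers, each with one output channel and filters of size $3$, whose composition maps every nonnegative $U\in\mathbb R^{m\times 2}$ to $P_U(t)$.*

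*Proof.* Let $v=(1,2t,t^2)$ and $u=U_0+t^mU_1$, and set all biases to zero. The first layer uses the filters $v$ and $t^mv$ to form $u*v$. Each later layer convolves with $v$. Everything is nonnegative, so $\sigma$ acts as the identity.

Convolution with $v$ shortens a vector by two and acts as $(1+tS)^2$, where $(Su)_i=u_{i+1}$. After $k$ layers, the single remaining entry is
$$\big((1+tS)^{2k}u\big)_0=\sum_{i=0}^{2k}\binom{2k}{i}t^iu_i=P_U(t).\qquad\square$$

**Theorem 5.** *Let $\Omega$ be $s$-approximately sparse with error $\beta$, and let $d_0>2\sqrt2\,\beta$. Then*
$$T(x)=\big(P_{\mathbf G(x)}(2^{-r})\big)_{r=0}^{4s-1}\in\mathbb R^{1\times4s}$$
*satisfies Condition 1. It is computed by $\mathbf G$ followed by $k$ layers with $4s$ channels and filters of size $3$. It is also computed by $\mathbf G$ followed by one layer with filters of size $m$.*

*Proof.* For the deep network, run $4s$ copies of Lemma 2 in parallel. For the two-layer network, use the positive weights $\binom{2k}{i}t^{i+mj}$ in (3) as filters.

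Let $x\in\Omega_0$ and $y\in\Omega_1$. By Lemma 1, $D=\mathbf G(x)-\mathbf G(y)$ is nonzero and $4s$-sparse. So $P_D(t)=\sum_{a=1}^qc_at^{\nu_a}$, where $1\le q\le4s$, the $c_a$ are nonzero and the $\nu_a$ are distinct. The first $q$ coordinates of $T(x)-T(y)$ are
$$\sum_{a=1}^qc_a\,(2^{-\nu_a})^r,\qquad r=0,\dots,q-1.$$
They cannot all vanish, since the Vandermonde matrix with distinct nodes $2^{-\nu_a}$ is invertible. Hence $T(x)\ne T(y)$. □

We can now deduce the main theorem of [1] under its original hypotheses. Here $C\approx80.098$ is the RIP constant used there.

**Corollary 1.** *Let $\Omega$ be $s$-approximately sparse with error $\beta$. Suppose that, for some $\delta\in(0,1)$,*
$$2p:=8C\delta^{-2}s\ln(em/s)<n,\qquad 2\beta\sqrt{\frac{1+\delta}{1-\delta}}<d_0-2\beta.\tag{4}$$
*Then there is a stable and separable feature map $T$ with at most $2p<n$ outputs. Its layers after the first have at most $2p$ channels and filters of size $3$, and it also has a two-layer realization. The networks $g\circ T$ approximate $f^*$ uniformly to any precision, and the accuracy bound of Theorem 4 holds.*

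*Proof.* The conditions (4) give $4s\le2p$ and $d_0>4\beta\ge2\sqrt2\beta$. Apply Theorems 5, 2 and 4. □

**Remark 2.** The depth $k+1$ and the first-layer filters are those of [1], and adding zero channels gives exactly the architecture used there. The map $T$ depends only on $W$, $s$ and $\beta$, so it serves all admissible pairs of classes at once.

Concatenating the channels of $W$ is not essential. If the first layer is kept as $2J$ channels of odd length $l\ge 3$, the same proof works with $P_U(t)=\sum_{i,j}\binom{l-1}{i}U_{ij}t^{i+lj}$.

**Remark 3.** Like the statements in [1], Theorem 5 asserts only that the separation $\ell$ is positive and the Lipschitz constant is finite. Our map can be badly conditioned. For $\beta=0$, the RIP construction controls the ratio of these constants better.

**Remark 4.** The bias in $\mathbf G$ also repairs the original argument. The proof of [1, Theorem 7] uses $T(x)=[\sigma(AWx),\sigma(-AWx)]$ with $A\in\mathbb R^{p\times m}$. It applies the RIP upper bound to the remainder of $Wx$ after its $s$ largest entries are removed, but this remainder need not be sparse.

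In fact there are classes for which no $A$ works. Take $W=I$, $s=1$, $\beta=1/7$, $\delta=1/2$ and
$$\Omega_0=\{x:\|x\|\le1/7\},\qquad\Omega_1=\{e_0,\dots,e_{n-1}\},$$
where the $e_i$ are the standard basis vectors. Then $d_0=6/7$, and for large $n$ both (4) and $n\ge49p$ hold. Let $Q$ be the orthogonal projection onto the row space of $A$. Since $\sum_i\|Qe_i\|^2=\operatorname{rank}A\le p$, some $Qe_i$ lies in $\Omega_0$. But $AQe_i=Ae_i$, so $A$ merges the classes. This is the trace argument of Cohen, Dahmen and DeVore [3] against $\ell^2$ instance optimality.

## 3 Conclusion

The separability theorem of Bao et al. follows from the inequality (2), the binomial theorem and the Vandermonde determinant. The resulting network is explicit and has $4s$ features, independently of the length of the signal. Universal approximation and the sample bound then follow in a few lines each. It would be interesting to find an equally simple construction that is also well conditioned.

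## Appendix A Proof of Theorem 3

Fix a minimal cover of $\mathcal H$ by balls of radius $\epsilon/32$. Suppose some $h\in\mathcal H$ has $\mathcal E_N(h)\le\epsilon/4$ and $\mathcal E(h)>\epsilon$. Since $\varphi$ is $4$-Lipschitz, the center $f$ of a ball containing $h$ satisfies
$$\mathcal E_N(f)\le3\epsilon/8,\qquad\mathcal E(f)>7\epsilon/8.$$

Now fix any center $f$ with $\mathcal E(f)>7\epsilon/8$. Markov's inequality, independence and the bound $e^{-u}\le1-u/2$ on $[0,1]$ give
$$\mathbb P\{\mathcal E_N(f)\le3\epsilon/8\}\le e^{3N\epsilon/8}\,\mathbb E\,e^{-N\mathcal E_N(f)}\le e^{3N\epsilon/8}\Big(1-\frac{\mathcal E(f)}2\Big)^N\le e^{-N\epsilon/16}.$$
A union bound over these centers finishes the proof. □
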